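\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bth}{\bm\theta}
\newcommand{\phat}{\widehat p}
\newcommand{\Dhat}{\widehat\Delta_{\mathrm{Naive}}}

\begin{document}

\begin{center}
\textbf{\large Averaging the Ratings of an AI Judge: Short Proofs of Selection Dominance and Nonlinearity Bias}\\
\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
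\noindent
A language model acting as a judge often rates a shuffled list of items many times, and the ratings are then averaged. Li and Ding (2026) analyzed this practice under a first-order Markov mixed model and proved two main theorems. A Williams design selects the best of several close items more often than a random shuffle does, and the averaged contrast between two groups carries a curvature bias that no budget removes. We give short, self-contained proofs of both. The difficult step in the bias theorem is to control the effect of an item's absence from its own context. We express this effect exactly by overwriting a random item with a duplicate of the item in question, after which the mean value theorem and a geometric series suffice. For selection, both limiting covariances follow from one finite-population identity. The proofs also give slightly more. The constant in the bias expansion does not depend on the group sizes, one hypothesis of the selection theorem always holds, and averaging ranks the items consistently without a separation margin.
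\end{abstract}

\section{Introduction}
\label{sec:intro}

When a large language model grades several items in one prompt, its verdict on an item can depend on the item's position and on the verdicts already given. An evaluator who wants to find the best proposal in a pool, or to decide which of two methods produces better outputs, therefore repeats the grading in different orders and averages. Two questions follow. How should the orders be chosen, and what does the average estimate?

Position bias in AI judges is documented by \citet{zheng}, and \citet{xie} show experimentally that earlier verdicts affect later ones. Balanced orders for experiments with carryover go back to \citet{williams}. For language models, \citet{yuan} identify the order effects that a balanced design removes, and \citet{fitas} studies the worst-case variance of such designs. The closest work to ours is that of \citet{li}, who answer both questions under a Markov generalized linear mixed model (GLMM). Their Theorem~1 compares selection probabilities under two designs. Their Theorem~2 expands the limit of the averaged group contrast, with a remainder that is uniform in the number $V$ of items. We know of no other proof of either theorem.

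Both original proofs are long. In Theorem~2 the obstacle is that an item never precedes itself, so the context it meets differs from the context of a generic slot. Li and Ding expand this \emph{missing-self correction} over windows of distinct items and compute inclusion probabilities for these windows. They then prove six derivative bounds, of orders $V^{-1}$, $V^{-2}$ and $V^{-3}$, and combine them in a Taylor expansion with an operator-norm bound on the Hessian. For Theorem~1 they decompose the covariance at unequal qualities, bound the design term of the Williams square, and compare standardized Gaussian limits.

Our main observation removes the need to compare the two context laws at all. The acceptance probability of an item in a generic context is \emph{exactly} its win rate after a uniformly chosen item has been overwritten by a duplicate of it. Only one quality changes in this operation, so the correction is governed by a single first derivative, which is the expectation of an explicit product. For selection, we compute covariances only at equal qualities. There the ratings are independent of the allocation, and a Latin square simply centers each slot.

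Several ingredients are due to \citet{li}, and we rederive them for completeness. They are the affine recursion with its contraction bounds, the symmetry argument for Theorem~\ref{thm:select}(i), the use of a blockwise central limit theorem with an equicorrelated limit, and the scalar Taylor expansion in Theorem~\ref{thm:bias}. Their size bound for the correction also uses a replacement argument, which acts on the presentation order; ours acts on the qualities. The recursion is standard for binary Markov regression \citep{azzalini}, and the geometric decay is an instance of the contraction coefficient of \citet{dobrushin}. Our variance calculation is classical randomization theory \citep{kempthorne}, and the limiting selection problem is that of \citet{bechhofer}.

Section~\ref{sec:model} sets up the model and states the one estimate that both tasks use. Section~\ref{sec:select} treats selection, Section~\ref{sec:group} treats group comparison, and Section~\ref{sec:disc} discusses the scope of the argument. Complete proofs are in the Supplementary Material. They invoke no result of \citet{li}.

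\section{The Working Model and an Influence Bound}
\label{sec:model}

\subsection{The judge and the allocation}

There are $V\ge2$ items with qualities $\bth=(\theta_1,\dots,\theta_V)\in\R^V$. Each of $N$ batches presents every item once. Write $Y_{tj}\in\{0,1\}$ for the rating in slot $j$ of batch $t$, and $P(v,t)$ for the slot of item $v$ in that batch. The win rate of $v$ is $\phat_v=N^{-1}\sum_tY_{t,P(v,t)}$. We omit $t$ when discussing a single batch. The following assumptions are those of \citet{li}.

\begin{assumption}[Allocation]
\label{ass:design}
The law of the presentation orders is unchanged by relabeling the items, and the orders are independent of the batch effects and of the judge's random draws. Either (a) the orders are i.i.d., or (b) the batches come in blocks of a fixed size, each obtained from one fixed array of orders by an independent uniform assignment of items to symbols.
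\end{assumption}

\begin{assumption}[First-order Markov GLMM]
\label{ass:judge}
Let $\sigma(z)=(1+e^{-z})^{-1}$. Given the orders, the batch effects and all earlier ratings, an item $v$ in slot $j$ of batch $t$ receives $Y_{tj}=1$ with probability $\sigma(\theta_v+C_{tj})$, where
\[
 C_{tj}=\beta Y_{t,j-1}+\gamma\one_{\{j=1\}}+u_t,\qquad Y_{t,0}=0,\qquad
 u_t\stackrel{\text{i.i.d.}}{\sim}\N(0,\sigma_b^2).
\]
\end{assumption}

Invariance under relabeling makes the order of each single batch uniform. Thus $F_v(\bth):=\E[\phat_v]$ depends neither on $N$ nor on the design. Since $\phat_v$ is an average over bounded i.i.d.\ batches or blocks, for fixed $\bth$ we have
\begin{equation}
 \phat_v\xrightarrow{p}F_v(\bth)\qquad\text{as }N\to\infty.
 \label{eq:lln}
\end{equation}
Permuting the qualities permutes the $F_v$ in the same way. In particular,
\begin{equation}
 F_v(\bth)=F_w(\bth)\qquad\text{whenever }\theta_v=\theta_w.
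 \label{eq:twins}
\end{equation}

\subsection{The influence of one item on another}

Write $\partial_w=\partial/\partial\theta_w$, and set
\[
 x=\tanh(|\beta|/4)<1,\qquad
 \kappa=\frac{x}{2(1-x)^2V}\;\le\;\frac{1}{8(1-x)^2}\cdot\frac{|\beta|}{V}.
\]

\begin{lemma}[Influence bound]
\label{lem:infl}
Under Assumptions~\ref{ass:design} and~\ref{ass:judge}, each $F_v$ is smooth. For all $w\ne v$ and $\bth,\bth'\in\R^V$:
\begin{enumerate}
\item[\textnormal{(i)}] $\partial_wF_w(\bth)>0$ and $|\partial_wF_v(\bth)|\le x\,\partial_wF_w(\bth)$;
\item[\textnormal{(ii)}] $|\partial_wF_v(\bth)|\le\kappa$ and $|\partial_wF_v(\bth)-\partial_wF_v(\bth')|\le\kappa\|\bth-\bth'\|_\infty$.
\end{enumerate}
\end{lemma}

The proof is in Supplement~\ref{supp:model}. The influence of $w$ shrinks by a factor of at most $x$ at each later slot, and $v$ follows $w$ at any given distance with probability at most $1/V$.

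At a flat configuration $\bth=c\one$, symmetry shows that $\partial_vF_v$ and $\partial_wF_v$ $(w\ne v)$ do not depend on the indices. We denote them by $g_{\mathrm{self}}(c)$ and $g_{\mathrm{cross}}(c)$.

\section{Task 1: Selecting the Best Item}
\label{sec:select}

Let $\hat v$ maximize $\phat_v$, with ties broken arbitrarily. We begin with fixed qualities. Proposition~1 of \citet{li} gives consistent selection when the two leaders are separated by a margin of order $|\beta|/V$. Lemma~\ref{lem:infl} shows that no margin is needed.

\begin{proposition}
\label{prop:rank}
Under Assumptions~\ref{ass:design} and~\ref{ass:judge}, $\theta_w>\theta_v$ implies $F_w(\bth)>F_v(\bth)$. Hence $\Pr(\hat v=1)\to1$ whenever item $1$ is the unique best item.
\end{proposition}

Designs therefore differ in the limit only when the qualities are close. The random shuffle $\D_R$ draws the $N$ orders independently and uniformly. The design $\D_W$ stacks $N/V$ copies of a fixed $V\times V$ Latin square, whose rows are the orders, with an independent uniform assignment of items to symbols in each copy. A Williams square is one such square. We let $N\to\infty$ through multiples of $V$.

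Let $M_v(\omega)$ be the expected rating of $v$ in a batch with order $\omega$ when $\bth=\theta_*\one$. For uniform $\omega$, put $\nu^*=\Var[M_1(\omega)-M_k(\omega)]$. By symmetry this is the same for every $k\ge2$.

\begin{theorem}[Selection dominance]
\label{thm:select}
Let Assumption~\ref{ass:judge} hold with $\theta_v=\theta_*+t_v/\sqrt N$, where the $t_v$ are bounded and $t_1-t_k=d_k>0$ is fixed for $k=2,\dots,V$. Put $g=g_{\mathrm{self}}(\theta_*)-g_{\mathrm{cross}}(\theta_*)$.
\begin{enumerate}
\item[\textnormal{(i)}] Under both designs, $\sqrt N\,\E[\phat_1-\phat_k]\to g\,d_k$ for every $k\ge2$. Moreover, $g>0$.
\item[\textnormal{(ii)}] If $\nu^*>0$, then
\[
 \lim_{N\to\infty}\big[\Pr\nolimits_{\D_W}(\hat v=1)-\Pr\nolimits_{\D_R}(\hat v=1)\big]>0 .
\]
\end{enumerate}
\end{theorem}

This contains Theorem~1 of \citet{li}, where $V\ge4$ is even, the square is a Williams square, and $g>0$ is an additional hypothesis in part (ii). The proof in Supplement~\ref{supp:select} shows that both designs lead to the same problem of selecting the largest normal mean. The square lowers the noise variance in that problem by exactly $\nu^*/2$.

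\section{Task 2: Comparing Two Groups}
\label{sec:group}

Partition the items into nonempty groups $A$ and $B$, and let
\[
 \Dhat=\frac1{|A|}\sum_{v\in A}\phat_v-\frac1{|B|}\sum_{v\in B}\phat_v .
\]
For $G\in\{A,B\}$, let $\bar\theta_G$, $s_G^2$ and $m_{3,G}$ be the mean and the second and third central moments of the qualities in $G$, each with divisor $|G|$. Put
\[
 \delta=\bar\theta_A-\bar\theta_B,\qquad
 \bar\mu=\tfrac12(\bar\theta_A+\bar\theta_B),\qquad
 \bar\rho=\max_v|\theta_v-\bar\mu| .
\]
The limit of $\Dhat$ is described through the marginal win probability
\begin{equation}
 \pi(z)=\frac1V\sum_{j=1}^V\E[\sigma(z+C_j)],\qquad z\in\R .
 \label{eq:pi}
\end{equation}
Here the contexts $C_j$ are generated by the actual pool $\bth$ in a uniform order. Their law is held fixed when $\pi$ is differentiated.

\begin{theorem}[Nonlinearity bias]
\label{thm:bias}
Under Assumptions~\ref{ass:design} and~\ref{ass:judge}, for every $\bth\in\R^V$, as $N\to\infty$,
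\begin{equation}
 \Dhat\xrightarrow{p}\pi'(\bar\mu)\,\delta+\tfrac12\pi''(\bar\mu)(s_A^2-s_B^2)
 +\tfrac16\pi'''(\bar\mu)(m_{3,A}-m_{3,B})+R,
 \label{eq:bias}
\end{equation}
where
\[
 |R|\le\tfrac1{12}\bar\rho^{\,4}+\tfrac12|\delta|\bar\rho^{\,2}+\kappa\big(|\delta|+4\bar\rho^{\,2}\big).
\]
The slope is $\pi'(\bar\mu)=V^{-1}\sum_j\E[\sigma'(\bar\mu+C_j)]\in(0,\tfrac14]$, with $\sigma'=\sigma(1-\sigma)$.
\end{theorem}

In particular, $R=O\big(\bar\rho^{\,4}+|\delta|\bar\rho^{\,2}+\frac{|\beta|}{V}(|\delta|+\bar\rho^{\,2})\big)$ with a constant that depends only on $\beta$. This is Theorem~2 of \citet{li}, whose constant depends also on the ratio of the group sizes.

The work lies in comparing $\pi(\theta_v)$ with the true limit $F_v(\bth)$. Let $\bth^{w\leftarrow v}$ be the vector obtained from $\bth$ by replacing $\theta_w$ with $\theta_v$, so that item $w$ becomes a duplicate of item $v$.

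\begin{lemma}[Duplication identity]
\label{lem:dup}
For every item $v$,
\[
 \pi(\theta_v)=\frac1V\sum_{w=1}^VF_v(\bth^{w\leftarrow v}).
\]
\end{lemma}

Together with Lemma~\ref{lem:infl}(ii), the identity shows that $F_v(\bth)-\pi(\theta_v)$ is within $2\kappa\bar\rho^{\,2}$ of $g_{\mathrm{cross}}(\bar\mu)(\bar\theta-\theta_v)$, where $\bar\theta$ is the mean quality of the pool. To first order, then, the missing-self correction only changes the slope in \eqref{eq:bias}. Both results are proved in Supplement~\ref{supp:group}.

\section{Discussion}
\label{sec:disc}

The two tasks use the two halves of one influence bound. An item affects its own rating more than it affects another's, which settles the direction of every ranking comparison. Its effect on another item is of order $|\beta|/V$ and varies slowly, which settles the missing-self correction. Our contribution is to the proofs. The model, the two phenomena and the empirical evidence for them belong to \citet{li}.

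Two limitations remain. First, Theorem~\ref{thm:select} uses only position balance because the qualities merge in the limit. It does not say that all Latin squares perform equally at fixed unequal qualities, where carryover balance may matter. Second, the duplication identity holds at any memory depth, but our proof of Lemma~\ref{lem:infl} uses first-order memory. An analogue of Lemma~\ref{lem:infl}(ii) is all that is needed to extend the bias expansion to a judge with longer memory. We have not proved one here.

\clearpage
\section*{Supplementary Material}
\appendix

\noindent\textbf{Summary.} Section~\ref{supp:model} proves the influence bound. Sections~\ref{supp:select} and~\ref{supp:group} prove the results on selection and on group comparison, and each can be read without the other.

\section{Proof for Section~\ref{sec:model} (the influence bound)}
\label{supp:model}

\begin{proof}[Proof of Lemma~\ref{lem:infl}]
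Put $a(z)=\sigma(z+\beta)-\sigma(z)$. From $\sigma'=\sigma(1-\sigma)$ we get $|\sigma''|\le\sigma'\le\frac14$ and
\[
 a'(z)=a(z)\big(1-\sigma(z)-\sigma(z+\beta)\big).
\]
So $|a|$ is largest at $z=-\beta/2$, where it equals $x$, and $|a'|\le|a|\le x$.

Condition on the order and on the batch effect $u$. Let $z_j$ be the quality of the item in slot $j$ plus $\gamma\one_{\{j=1\}}+u$. The conditional probability $p_j$ that $Y_j=1$ satisfies
\[
 p_j=\sigma(z_j)+a(z_j)\,p_{j-1},\qquad p_0=0 .
\]
Hence $D_{ij}:=\partial p_j/\partial z_i$ vanishes for $i>j$, while for $i\le j$,
\begin{equation}
 D_{ij}=h_i\prod_{l=i+1}^ja(z_l),\qquad
 h_i:=(1-p_{i-1})\sigma'(z_i)+p_{i-1}\sigma'(z_i+\beta)\in(0,\tfrac14].
 \label{eq:product}
\end{equation}
Each $p_j$ is a polynomial in the $\sigma(z_i)$ and $\sigma(z_i+\beta)$, so its derivatives of each order are bounded. We may therefore differentiate $F_v=\E[p_{P(v)}]$ under the expectation any number of times. In particular, $\partial_wF_v=\E[D_{P(w),P(v)}]$.

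\emph{(i)} By \eqref{eq:product}, $D_{ii}>0$ and $|D_{ij}|\le xD_{ii}$ for $j\ne i$. Set $i=P(w)$ and $j=P(v)$, and take expectations.

\emph{(ii)} Let a dot denote differentiation in $\bth$ along a direction of supremum norm one, so that $|\dot z_j|\le1$. Put $L=1/(4(1-x))$, which satisfies $\frac14+xL=L$. Since $\dot p_j=h_j\dot z_j+a(z_j)\dot p_{j-1}$, induction gives $|\dot p_j|\le L$. Consequently
\[
 |\dot h_i|\le\sup|\sigma''|+|a'(z_i)|\,|\dot p_{i-1}|\le L .
\]
By \eqref{eq:product} and the product rule, both $|D_{i,i+d}|$ and $|\dot D_{i,i+d}|$ are at most $(L+d/4)x^d$. For $1\le d<V$, the event $P(v)-P(w)=d$ has probability $(V-d)/(V(V-1))\le1/V$. Thus $\partial_wF_v$ and its directional derivative are both bounded in absolute value by
\[
 \frac1V\sum_{d\ge1}\Big(L+\frac d4\Big)x^d=\frac{x}{2(1-x)^2V}=\kappa .
\]
Integrating along the segment from $\bth'$ to $\bth$ gives the Lipschitz bound.
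\end{proof}

\section{Proofs for Section~\ref{sec:select} (selection)}
\label{supp:select}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
By Lemma~\ref{lem:infl}(i), $F_w-F_v$ is strictly increasing in $\theta_w$. By \eqref{eq:twins} it vanishes at $\theta_w=\theta_v$. Consistency follows from \eqref{eq:lln}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
\emph{Step 1 (means).} At $\theta_*\one$ the function $F_1-F_k$ vanishes. Its gradient there has entry $g$ in coordinate $1$, entry $-g$ in coordinate $k$, and zeros elsewhere. A first-order expansion gives the limit in (i), and Lemma~\ref{lem:infl}(i) gives $g\ge(1-x)g_{\mathrm{self}}(\theta_*)>0$.

\emph{Step 2 (covariances at equal qualities).} Let $\mathbf Z=(\phat_1-\phat_k)_{k\ge2}$, and take $\bth=\theta_*\one$ in this step. The slot-indexed rating vectors $Y_t=(Y_{t1},\dots,Y_{tV})$ are then i.i.d.\ and independent of the orders. Let $m$ be their mean. For $y\in\R^V$ with coordinate average $\bar y$, put
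\[
 K_t(y)=\big(y_{P(1,t)}-y_{P(k,t)}\big)_{k\ge2},\qquad
 S^2(y)=\frac1{V-1}\sum_{j=1}^V(y_j-\bar y)^2 .
\]
Any two items occupy a uniform pair of distinct slots, so the difference of their $y$-values has mean zero and second moment $2S^2(y)$. The identity $2bc=b^2+c^2-(b-c)^2$ gives the mixed moments, and hence
\begin{equation}
 \E K_t(y)=0,\qquad \Cov K_t(y)=S^2(y)\,(\mathbf I+\mathbf J),
 \label{eq:perm}
\end{equation}
where $\mathbf J$ is the all-ones matrix.

Now $N\mathbf Z=\sum_tK_t(Y_t)$, and under $\D_R$ the summands are independent. Under $\D_W$ every item visits every slot equally often, so $\sum_tK_t(m)=0$ and $N\mathbf Z=\sum_tK_t(Y_t-m)$. These summands are independent and centered given the orders, hence uncorrelated. Applying \eqref{eq:perm} conditionally on $Y_t$ gives $N\Cov\mathbf Z=\tau^2(\mathbf I+\mathbf J)$, where for the two designs $\tau^2$ equals
\[
 \tau_R^2=\E S^2(Y_1),\qquad \tau_W^2=\E S^2(Y_1-m).
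\]
Since $S^2$ is a quadratic form, $\tau_R^2-\tau_W^2=S^2(m)$. This equals $\nu^*/2$, by \eqref{eq:perm} and $M_v=m_{P(v)}$. Also $\tau_W>0$, because $Y_{11}-Y_{12}$ is not almost surely constant.

\emph{Step 3 (the limit).} Return to the local alternatives. We use the Lindeberg--Feller theorem \citep[Proposition~2.27]{vdv} in this form: if $U_{n1},\dots,U_{nn}$ are i.i.d.\ vectors, bounded uniformly in $n$, and $\Cov U_{n1}\to\Omega$, then $n^{-1/2}\sum_r(U_{nr}-\E U_{nr})\xrightarrow{d}\N(0,\Omega)$.

Under either design, $\mathbf Z$ is an average of $N/V$ i.i.d.\ block vectors. These take values in a fixed finite set, with probabilities continuous in $\bth$, so their covariance tends to its value at $\theta_*\one$. Steps 1 and 2 therefore give
\[
 \sqrt N\,\mathbf Z\xrightarrow{d}\big(g\,d_k+\tau(\xi_1-\xi_k)\big)_{k\ge2},
 \qquad \xi_1,\dots,\xi_V\stackrel{\text{i.i.d.}}{\sim}\N(0,1).
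\]
The limit has a positive density on $\R^{V-1}$. Ties with item $1$ thus have vanishing probability, and
\[
 \Pr(\hat v=1)\longrightarrow\Pr\big(\xi_k-\xi_1<g\,d_k/\tau\ \text{ for all }k\ge2\big).
\]
Since every $g\,d_k$ is positive, this limit is strictly decreasing in $\tau$. If $\nu^*>0$, then $\tau_W<\tau_R$, which proves (ii).
\end{proof}

\section{Proofs for Section~\ref{sec:group} (group comparison)}
\label{supp:group}

\begin{proof}[Proof of Lemma~\ref{lem:dup}]
The context $C_{P(w)}$ is formed before item $w$ is rated, so its law does not depend on $\theta_w$. Therefore
\[
 \E[\sigma(\theta_v+C_{P(w)})]=F_w(\bth^{w\leftarrow v})=F_v(\bth^{w\leftarrow v}),
\]
where the second equality is \eqref{eq:twins}. Average over $w$. As $w$ runs through the items, $P(w)$ runs through the slots, so the left side averages to $\pi(\theta_v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
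Write $\Delta[f_v]=|A|^{-1}\sum_{v\in A}f_v-|B|^{-1}\sum_{v\in B}f_v$. This contrast vanishes on constants and satisfies $|\Delta[f_v]|\le2\max_v|f_v|$. By \eqref{eq:lln}, $\Dhat\xrightarrow{p}\Delta[F_v(\bth)]$.

\emph{Step 1 (the missing-self correction).} Lemma~\ref{lem:dup} and the mean value theorem give
\[
 F_v(\bth)-\pi(\theta_v)=\frac1V\sum_{w\ne v}(\theta_w-\theta_v)\,\partial_wF_v(\bm\zeta_{vw}),
\]
with $\bm\zeta_{vw}$ on the segment from $\bth$ to $\bth^{w\leftarrow v}$. Every coordinate of $\bm\zeta_{vw}$ is within $\bar\rho$ of $\bar\mu$. By Lemma~\ref{lem:infl}(ii), each derivative in the sum is therefore within $\kappa\bar\rho$ of $g_0:=g_{\mathrm{cross}}(\bar\mu)$, and $|g_0|\le\kappa$. Since $|\theta_w-\theta_v|\le2\bar\rho$,
\[
 \big|F_v(\bth)-\pi(\theta_v)-g_0(\bar\theta-\theta_v)\big|\le2\kappa\bar\rho^{\,2},
 \qquad \bar\theta=\frac1V\sum_w\theta_w .
\]
Taking the contrast and using $\Delta[\bar\theta-\theta_v]=-\delta$, we obtain
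\begin{equation}
 \big|\Delta[F_v(\bth)]-\Delta[\pi(\theta_v)]\big|\le\kappa\big(|\delta|+4\bar\rho^{\,2}\big).
 \label{eq:ms}
\end{equation}

\emph{Step 2 (Taylor expansion).} All derivatives of $\sigma$ are bounded, so \eqref{eq:pi} may be differentiated under the expectation. This gives the statement about the slope. It also gives $|\pi'''|\le1$ and $|\pi^{(4)}|\le1$, since $\sigma'''=\sigma'(1-6\sigma')$ and $\sigma^{(4)}=\sigma''(1-12\sigma')$.

Put $y_v=\theta_v-\bar\mu$. Its group means are $\pm\delta/2$, so
\[
 \Delta[y_v]=\delta,\qquad
 \Delta[y_v^2]=s_A^2-s_B^2,\qquad
 \Delta[y_v^3]=m_{3,A}-m_{3,B}+\tfrac32\delta\big(s_A^2+s_B^2+\tfrac16\delta^2\big).
\]
The last summand is at most $3|\delta|\bar\rho^{\,2}$ in absolute value, because $s_G^2+\delta^2/4\le\bar\rho^{\,2}$ for each group. Expand $\pi(\theta_v)$ to third order about $\bar\mu$, with remainder at most $\bar\rho^{\,4}/24$, and take the contrast. Then $\Delta[\pi(\theta_v)]$ differs from the sum of the three leading terms in \eqref{eq:bias} by at most $\frac1{12}\bar\rho^{\,4}+\frac12|\delta|\bar\rho^{\,2}$. Combining this with \eqref{eq:ms} proves the theorem.
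\end{proof}

\end{document}
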